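# A BOUNDED NUMBER OF TREES PRECONDITIONS EVERY NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network interior point methods solve linear systems with matrix $A\Theta A^\top$, where $A$ is an incidence matrix and $\Theta$ is a positive diagonal matrix. We prove that, for every connected network and every $\Theta$, the sum of a bounded number of tree solves is a preconditioner with condition number polylogarithmic in the number of nodes. Neither the number of trees nor the bound depends on $\Theta$. The trees may have additional nodes and need not be subgraphs of the network. With one such tree, or with a bounded number of spanning trees, the worst-case condition number is at least linear. The construction takes polynomially many operations and its constants are large, so the result is structural rather than practical.

**Key words.** Interior point method, network flows, conjugate gradient, preconditioners, support trees, graph Laplacian.

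## 1. Introduction.

Consider a connected network with $n$ arcs and nodes $0,1,\dots,m$, where $m\ge2$. Let $A$ be its incidence matrix without the row of the root $0$. At each iteration, an interior point method for minimum cost flow solves

$$Lx=b,\qquad L=A\Theta A^\top, \tag{1.1}$$

usually by the preconditioned conjugate gradient (PCG) algorithm. The diagonal elements $\theta_e>0$ of $\Theta$ may spread without bound as the method converges.

Júdice, Patrício, Portugal, Resende and Veiga [7] compared three inexpensive preconditioners for (1.1): the diagonal, the maximum spanning tree (MST) [17], and the diagonally compensated tree (DCMST) [13]. In their experiments the diagonal worked only in early iterations, the MST was the most robust, and combining the two was unreliable. The inverses of the diagonal and MST preconditioners are both solves on a tree, a star in the first case. This suggests adding a few tree solves together. How good can such a preconditioner be?

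We call a matrix of the form

$$Y=\sum_{S\in\mathcal F}c_S\mathbf 1_S\mathbf 1_S^\top,\qquad c_S>0,$$

a *tree matrix* if $\mathcal F$ is a laminar family of nonempty subsets of $\{1,\dots,m\}$, that is, any two members are nested or disjoint. The members of $\mathcal F$ correspond to the edges of a rooted tree with at most $2m$ nodes, and $c_S$ is a resistance. The product $Yb$ is the vector of potentials induced in this tree by the supplies $b$. It takes $O(m)$ operations to compute.

**THEOREM 1.1.** *There are absolute constants $q_0$ and $c$ with the following property. For every connected network and every positive diagonal $\Theta$, there are tree matrices $Y_1,\dots,Y_{q_0}$ such that $M^{-1}=Y_1+\dots+Y_{q_0}$ is positive definite and*

$$\kappa(M^{-1}A\Theta A^\top)=O(\log^c m).$$

*The implied constant is absolute. The trees can be found in an expected number of real arithmetic operations, including square roots, polynomial in $n$ and $\log(\theta_{\max}/\theta_{\min})$.*

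The proof gives $q_0=2^{14}$ and $c=154$. We have not optimized either value.

For the MST, Monteiro, O'Neal and Tsuchiya [14] proved the uniform bound $m(n-m+1)$. Low-stretch spanning trees give a condition number nearly linear in $n$, and about $n^{1/3}$ PCG iterations [21]. Trees with additional nodes were introduced by Gremban, Miller and Zagha [5]. Maggs et al. [12] analyzed them on general graphs through Räcke's decomposition [16], obtaining bounds that depend on the expansion of the graph. Frangioni and Gentile [4] enlarge the tree to a triangulated subgraph.

Recursive preconditioning [20, 6] and sparsified elimination [8] already solve (1.1) in nearly linear time, and Theorem 1.1 does not improve those running times. Those methods compose many stages. The theorem shows that $L^{-1}$ is itself, up to a polylogarithmic factor, a sum of boundedly many independent tree solves. Räcke's theorem gives a description of this kind for the minimum congestion of a flow. Ours gives one for the minimum energy.

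The proof is an additive multilevel construction in the spirit of [3]. Its main obstacle is that a tree cannot carry a fine-scale function where one of its coarse-scale functions varies. We confine all variation to thin walls. A tree is cleared for reuse only where many walls have accumulated since it was last used. Clearing is expensive, but such places have very small measure, so the losses do not multiply from one scale to the next. Colored covers were used to embed metric spaces of finite dimension in products of trees in [9], and partitions of unity were built from padded decompositions in [10]. Here no bound on dimension is available.

We now fix notation. Vectors $x\in R^m$ are functions on the nodes with $x_0=0$. We write $\Delta_ex$ for the increment along arc $e$, and

$$E(x)=x^\top Lx=\sum_e\theta_e(\Delta_ex)^2 .$$

The ratio of the extreme eigenvalues is denoted by $\kappa$, and $\preceq$ is the semidefinite order. Parallel arcs are merged, which does not change $L$. We set

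$$N=\max\{(m+1)^2,N_0\},\quad \lambda=\lceil\log_2N\rceil,\quad K=\lambda^{14},\quad H=\lambda^2,\quad r=32,\quad q=4r.$$

The absolute constant $N_0$ is large enough for all comparisons between these parameters made below.

Section 2 gives lower bounds for simpler preconditioners and a criterion for constructing trees. Section 3 associates a metric with $L$, and Section 4 divides this metric space into cells and walls. The functions that define the trees are built in Section 5. Theorem 1.1 is proved in Section 6, and Section 7 contains concluding remarks.

## 2. Tree preconditioners.

We first show that Theorem 1.1 needs more than one tree, and needs trees that are not subgraphs.

**PROPOSITION 2.1.** *Let the network be a cycle with $m$ even, and let $\Theta=I$.*

*(i) If $M$ is diagonal, or is the MST or a DCMST preconditioner whose tree omits the arc opposite the root, then $\kappa(M^{-1}L)\ge m+1$.*

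*(ii) If $M^{-1}$ is one tree matrix, then $\kappa(M^{-1}L)=\Omega(m)$.*

*(iii) If $M^{-1}$ is a sum of solves on $a$ spanning trees with arbitrary positive weights, then $\kappa(M^{-1}L)\ge m/(2a)$.*

*Proof.* For (i), label the nodes $-m/2,\dots,m/2$ around the cycle. In each case $M$ is a diagonal matrix, possibly plus the matrix of the tree. Its quadratic form therefore takes the same value at $x_v=v$ and at $x_v=|v|$. The energies of these vectors are $m+m^2$ and $m$.

For the other parts, scale $M$ so that $L^{-1}\preceq M^{-1}\preceq\kappa L^{-1}$, and evaluate the forms on a unit supply and demand at two nodes. A tree matrix gives the distance in its tree. The matrix $L^{-1}$ gives the effective resistance, which is within a factor $2$ of the distance in the cycle. Every embedding of this cycle in a weighted tree has distortion $\Omega(m)$ [15], which proves (ii).

In (iii), each tree is a path whose ends are adjacent in the cycle, so its total length is at most $\kappa$. The effective resistances of all arcs sum to $m$, while their distances in one such tree sum to twice its length. Hence $m\le2a\kappa$. □

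Call a family of nonnegative vectors *nested* if, of any two members, one is constant on the support of the other.

**PROPOSITION 2.2.** *Let $\mathcal B$ be a finite family of nonzero nonnegative vectors that splits into $q_0$ nested families. Suppose that each node lies in at most $h$ of their supports, and that every $x$ has a representation*

$$x=\sum_{\beta\in\mathcal B}\gamma_\beta\beta,\qquad \sum_\beta\gamma_\beta^2E(\beta)\le\Gamma E(x).$$

*Then there are tree matrices with $\Gamma^{-1}L^{-1}\preceq Y_1+\dots+Y_{q_0}\preceq2hL^{-1}$.*

*Proof.* Let $0=t_0<t_1<\cdots$ be the values of $\beta$. Let $S_i=\{\beta\ge t_i\}$, and let $\partial S_i$ be the set of arcs with exactly one end in $S_i$. Define

$$J_i=\sum_{e\in\partial S_i}\theta_e|\Delta_e\beta|,\qquad Y_\beta=\sum_{i\ge1}\frac{t_i-t_{i-1}}{J_i}\mathbf 1_{S_i}\mathbf 1_{S_i}^\top .$$

The level sets of a nested family are laminar, so the sum of the $Y_\beta$ over such a family is a tree matrix.

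Let $b=Lx$. Since $\sum_i(t_i-t_{i-1})J_i=E(\beta)$, the Cauchy–Schwarz inequality gives $(\beta^\top b)^2\le E(\beta)\,b^\top Y_\beta b$. Therefore

$$E(x)^2=(x^\top b)^2\le\Gamma E(x)\sum_\beta b^\top Y_\beta b,$$

which is the lower bound. The same inequality gives

$$(\mathbf 1_{S_i}^\top b)^2\le J_i\sum_{e\in\partial S_i}\frac{\theta_e(\Delta_ex)^2}{|\Delta_e\beta|},
\qquad\text{so}\qquad
b^\top Y_\beta b\le\sum_{e:\Delta_e\beta\ne0}\theta_e(\Delta_ex)^2 .$$

Each arc occurs for at most $2h$ vectors $\beta$. □

## 3. A sparse generating family and its metric.

We begin with a family that has small overlap but need not be nested. We use the following form of the matrix Chernoff bound.

**PROPOSITION 3.1.** *Let $Z$ be a finite sum of independent random symmetric $m\times m$ matrices, each between $0$ and $I$. If $\mathbb EZ\succeq aI$ with $a>0$, then $Z\succeq(a/2)I$ with probability at least $1-m\exp(-a/8)$.*

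*Proof.* See [22]. □

The next proof uses the elimination of diagonally dominant subsets from [8]. It also slices harmonic functions by dyadic values, an idea used in [19].

**PROPOSITION 3.2.** *There are nonzero nonnegative vectors $\psi_p$ with $E(\psi_p)\le1$ such that:*

*(i) every $x$ equals $\sum_pa_p\psi_p$ for some coefficients with $\sum_pa_p^2\le E(x)$;*

*(ii) each node lies in at most $k=O(\lambda^3)$ supports;*

*(iii) distinct values of $\psi_p$ differ by at least $N^{-3}\max\psi_p$.*

*Proof.* For $C\subseteq\{1,\dots,m\}$, let $\mathcal H(C)$ be the space of vectors $x$ with $Lx$ supported on $C$. For $c\in C$, let $\varphi_c\in\mathcal H(C)$ equal $1$ at $c$ and $0$ elsewhere on $C$. By the maximum principle, $\varphi_c\ge0$ and $\sum_{c\in C}\varphi_c\le1$. The matrix $(\varphi_c^\top L\varphi_{c'})$ is a Schur complement of $L$, and hence is diagonally dominant. Its diagonal elements are $\delta_c=E(\varphi_c)=(L\varphi_c)_c$.

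Sample each element of $C$ independently with probability $1/4$. Retain a sampled $c$ if its absolute off-diagonal row sum within the sample is at most $\delta_c/2$. By Markov's inequality the retained set $F$ has expected size at least $|C|/8$, and we fix an outcome that large. Then

$$E\Big(\sum_{c\in F}\alpha_c\varphi_c\Big)\ge\frac12\sum_{c\in F}\alpha_c^2\delta_c .$$

The vectors $\varphi_c$, $c\in F$, span the $L$-orthogonal complement of $\mathcal H(C\setminus F)$ in $\mathcal H(C)$. Start with $C=\{1,\dots,m\}$ and repeatedly replace $C$ by $C\setminus F$. After $O(\lambda)$ rounds we have one vector $\varphi_c$ for each nonroot node, and

$$L^{-1}\preceq2\sum_c\frac{\varphi_c\varphi_c^\top}{\delta_c},\qquad \sum_c\varphi_c(v)=O(\lambda). \tag{3.1}$$

For a union of intervals $\Omega\subseteq[0,1]$, let $\varphi_c^\Omega(v)$ be the length of $\Omega\cap[0,\varphi_c(v)]$. Its increments have the same signs as those of $\varphi_c$ and are no larger. Thus

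$$E(\varphi_c^\Omega)\le(\varphi_c^\Omega)^\top L\varphi_c=|\Omega|\,\delta_c. \tag{3.2}$$

Cut $[0,1]$ at the values of $\varphi_c$ and at the points $t=2^{-1},\dots,2^{-2\lambda}$. Discard the intervals that are shorter than $N^{-3}$ or lie below $2^{-2\lambda}$. Their total length is at most $3N^{-2}$. Let $\Omega_t$ be the remaining part of $[t,2t]$, and put

$$\psi_{c,t}=\varphi_c^{\Omega_t}/\sqrt{t\delta_c}.$$

These vectors satisfy (iii) and have energy at most $1$. By (3.2), the vector $\varphi_c/\sqrt{\delta_c}-\sum_t\sqrt t\,\psi_{c,t}$ has energy at most $3N^{-2}$. Since $yy^\top\preceq E(y)L^{-1}$ for every $y$, (3.1) gives

$$L^{-1}\preceq8\lambda\sum_{c,t}t\,\psi_{c,t}\psi_{c,t}^\top+\frac{12}NL^{-1},
\qquad\text{so}\qquad
L^{-1}\preceq16\lambda\sum_{c,t}t\,\psi_{c,t}\psi_{c,t}^\top .$$

For each nonzero $\psi_{c,t}$ make $256\lambda^2$ independent trials, each selecting a copy with probability $t$. Let the $\psi_p$ be the selected copies. Proposition 3.1, applied after conjugation by $L^{1/2}$, shows that $\sum_p\psi_p\psi_p^\top\succeq L^{-1}$ with high probability. This is equivalent to (i).

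Finally, $\psi_{c,t}(v)>0$ requires $t<\varphi_c(v)$. By (3.1), the expected number of selected supports containing $v$ is $O(\lambda^3)$. The scalar Chernoff bound gives (ii) at all nodes with high probability. □

Let $S_p$ be the set of arcs with an end in the support of $\psi_p$. Each arc lies in at most $2k$ of these sets. The next argument is Rubio de Francia's iteration [18].

**PROPOSITION 3.3.** *There are positive numbers $u_p$ and $\ell_e$ such that*

$$\sqrt{u_p}\,|\Delta_e\psi_p|\le\ell_e,\qquad \sum_{e\in S_p}\theta_e\ell_e^2\le4ku_p .$$

*Proof.* The nonnegative matrix $G_{pp'}=\sum_{e\in S_p}\theta_e(\Delta_e\psi_{p'})^2$ has column sums at most $2k$. Hence $u=\sum_{i\ge0}(G/4k)^i\mathbf 1$ converges, and $Gu\le4ku$. Set $\ell_e^2=\sum_pu_p(\Delta_e\psi_p)^2$. This is positive because the $\psi_p$ span $R^m$. The sum in the statement equals $(Gu)_p$. □

Replace each arc by an interval of length $\ell_e$. Let $X$ be the resulting space, with shortest path metric $d$. Its closed balls $B(t,s)$ are connected. We write $T^{+s}$ for the $s$-neighborhood of a set $T$.

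Let $\mu$ be the measure that spreads mass $\theta_e\ell_e^2$ uniformly on arc $e$. For every Lipschitz function $f$ on $X$,

$$\theta_e(\Delta_ef)^2\le\int_e|f'|^2\,d\mu,\qquad\text{and}\qquad \mu(S_p)\le4ku_p. \tag{3.3}$$

For functions on $X$, $E(f)$ will always mean the energy of the values at the nodes.

## 4. Cells and walls.

A *color* is an element of $\{1,\dots,q\}$. A *level* is an integer $j$ in a finite interval, to be specified in Section 6. Put

$$s_j=K^{-j},\qquad w_j=20s_{j+1}.$$

Then $\sum_{l>j}s_l\le w_j/10$. Let $X_j$ be the set of points within distance $K^5s_j$ of a node.

For each level $j$ and color $i$ we shall choose a closed set $W_{j,i}$, called a *wall*. Walls outside the interval of levels are empty. Define

$$\nu_j(t)=\#\{(l,i):\ j-1\le l\le j+H,\ \ d(t,W_{l,i})\le w_l\}.$$

**THEOREM 4.1.** *For each level $j$ and color $i$ there are a wall $W_{j,i}$ and finitely many pairwise disjoint cells $Q=\{h_Q>0\}$, where $h_Q\ge0$ is piecewise linear and $1$-Lipschitz, with these properties.*

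*(i) Every cell has diameter at most $s_j$.*

*(ii) If $t\notin W_{j,i}$, each $h_Q(t)$ is either $0$ or greater than $5w_j$. If also $t\in X_j$, the second case occurs for some cell.*

*(iii) For every Borel set $T\subseteq X$,*

$$\int_TK^{\nu_j/2}\,d\mu\le3\mu(T^{+s_{j-2}/4}).$$

*(iv) Every node $v$ satisfies $\nu_j(v)<\lambda$.*

*Proof.* Fix $j$ and put $\sigma=s_j/(25\lambda)$. On each arc, $X_j$ lies in two end segments of length at most $K^5s_j$. We can therefore choose at most $N^2$ points such that every point of $X_j$ is within $\sigma$ of one of them.

Group these points by the usual ball growing procedure [1, 11]. Around a remaining point, increase the radius in steps of $5\sigma$ until the next step would at most double the number of remaining points enclosed. Make the enclosed points a cluster, and postpone those in the next step to a later round. Each round clusters at least half of its points, so there are at most $2\lambda+1$ rounds. For each cluster $C$, the set $C^*=C^{+2\sigma}$ has diameter at most $(20\lambda+4)\sigma\le s_j$. The sets $C^*$ of one round are disjoint.

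For each color $i$ we shall choose radii $R_C\in(\sigma,2\sigma)$. Given them, let

$$W_{j,i}=\bigcup_C\{t:|d(t,C)-R_C|\le5w_j\}.$$

The function $h_Q$ associated with $C$ is the positive part of

$$\min\Big\{R_C-d(t,C),\ \min_{C'\text{ in an earlier round}}\big(d(t,C')-R_{C'}\big)\Big\}.$$

Empty cells are omitted. Disjointness, (i) and the first part of (ii) are immediate. For the second part of (ii), take the first round containing a cluster with $d(t,C)\le R_C$.

It remains to choose the radii. A *stage* is a triple (level, color, round), and stages are treated in lexicographic order. The *shell* of a cluster at level $l$ is $\{|d(\cdot,C)-R_C|\le6w_l\}$. There are $P\ge K/(7000\lambda)$ choices of $R_C$ whose shells are pairwise disjoint and contained in $C^*$.

For each window of levels $[j-1,j+H]$ maintain two measures. Initially they are $\mu$ and the counting measure on the nodes. After every stage in the window, multiply both by $\sqrt K$ on the union of the shells of that stage.

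A stage affects at most $2(H+2)$ measures. By averaging over the $P$ choices, we can choose $R_C$ so that, for each of these measures $\pi$, the shell has mass at most $2(H+2)\pi(C^*)/P$. Put $\varepsilon=2(H+2)\sqrt K/P$. Since the sets $C^*$ of a stage at level $l$ are disjoint and have diameter at most $s_l$,

$$\pi_{\rm new}(T)\le\pi(T)+\varepsilon\sum_{C^*\cap T\ne\emptyset}\pi(C^*)\le(1+\varepsilon)\,\pi(T^{+s_l}). \tag{4.1}$$

A window has $O(\lambda^3)$ stages, and $\varepsilon=O(\lambda^{-4})$. The product of the factors in (4.1) is thus at most $3$. The enlargements total at most $2q(2\lambda+1)s_{j-1}\le s_{j-2}/4$.

The final density of each measure with respect to its initial value is at least $K^{\nu_j/2}$. This proves (iii). For the counting measure and $T=X$, it gives $K^{\nu_j(v)/2}\le3N$, which implies (iv). □

Choose a center $z_Q$ in each cell. For a cell of level $j$, define two cutoff functions with values in $[0,1]$:

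$$\chi_Q=\begin{cases}0&\text{if }h_Q\le w_j,\\1&\text{if }h_Q\ge2w_j,\end{cases}
\qquad
\eta_Q=\begin{cases}0&\text{if }h_Q\le3w_j,\\1&\text{if }h_Q\ge4w_j.\end{cases}$$

We take them to be nondecreasing piecewise linear functions of $h_Q$ that are flat within $w_j/(4N)$ of every value taken by $h_Q$ at a node. The flat parts occupy at most half of each transition interval, so both cutoffs can be made $(2/w_j)$-Lipschitz.

The cutoffs are constant on $B(v,w_j/(4N))$ for every node $v$. Outside the wall of their own level and color, they are locally constant and equal to $0$ or $1$.

## 5. Construction of the nested families.

We construct functions on $X$, called *pieces*, together with sets $U_{j,i}$ that record where color $i$ is in use. The levels are treated in increasing order. Level $j$ consists of four steps.

1. **Activate.** A cell $Q$ of level $j$ and color $i$ is *blocked* if there is a level $l<j$ for which both of the following hold:
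   - $U_{l,i}$ meets $B(z_Q,s_j)$;
   - fewer than $r$ walls of levels $l-1,\dots,j-1$, counting all colors, meet $B(z_Q,3s_j)$.

   Otherwise $Q$ is *active*.

2. **Flatten.** Replace every existing piece $\beta$ of color $i$ by
$$\beta+\sum_Q\chi_Q\,(\beta(z_Q)-\beta), \tag{5.1}$$
where the sum is over the active cells of level $j$ and color $i$.

3. **Create.** Let $\eta_{j,i}$ be the sum of $\eta_Q$ over those same cells. For each of them put
$$\omega_Q=\eta_Q\prod_{i'<i}(1-\eta_{j,i'}),$$
and let $\omega_{j,i}$ be the sum of these functions. Every nonzero product $\omega_Q\omega_{Q'}$, with $Q$ active at level $j$ and $Q'$ active at level $j-1$, is a new piece of level $j$. Its *color* is that of $Q$. Its *type* is the pair of colors of $Q$ and $Q'$.

4. **Record.** Let $U_{j,i}$ consist of $W_{j,i}$ and of all points where $\omega_{j,i}>0$ that lie in a wall of level $j$ or $j-1$.

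We write $\beta^{(l)}$ for a piece after level $l$ has been treated, and $\hat\beta$ for its final form. A new piece of level $j$ is $(4q/w_j)$-Lipschitz.

Step (5.1) replaces each value by a convex combination of values within distance $s_j$. All pieces therefore take values in $[0,1]$, and we have the following locality property:

$$\beta^{(l)}\text{ constant on }B(t,w_l/10)\quad\Longrightarrow\quad\beta^{(l')}(t)=\beta^{(l)}(t)\ \text{ for all }l'\ge l. \tag{5.2}$$

**PROPOSITION 5.1.** *A piece created from a cell $Q$ of level $j$ always remains supported in $Q$. Each such cell gives at most one piece of each type. The final pieces of one type form a nested family.*

*Proof.* Initially the piece vanishes where $h_Q\le3w_j$. By (5.2), it always vanishes where $h_Q\le\frac52w_j$.

For distinct cells $Q'$ of level $j-1$ and the same color, the supports of the $\eta_{Q'}$ are at distance at least $3w_{j-1}>s_j$. At most one of them meets $Q$. This proves the second assertion. It also shows that pieces of the same level and type have disjoint supports.

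After Step 2, every older piece of the same color is constant on $\{h_Q\ge2w_j\}$. By (5.2), it remains constant on $\{h_Q>\frac52w_j\}$. □

The next result explains why a bounded number of colors is enough.

**THEOREM 5.2.** *If $t\in X_j$ lies in fewer than $r$ walls of level $j$, then $\sum_i\omega_{j,i}(t)=1$.*

*Proof.* We have $\sum_i\omega_{j,i}=1-\prod_i(1-\eta_{j,i})$. By Theorem 4.1(ii), more than $3r$ colors $i$ have a cell $Q_i$ with $\eta_{Q_i}(t)=1$. It suffices to show that one of these cells is active.

Suppose that all are blocked, with witnessing levels $l_i$, and let $l^*$ be the least of these levels. Put $B=B(t,2s_j)$, so that

$$B(z_{Q_i},s_j)\subseteq B\subseteq B(z_{Q_i},3s_j).$$

Each $U_{l_i,i}$ meets $B$. If $n_l$ is the number of walls of level $l$ that meet $B$, then

$$\sum_{l=l^*-1}^{j-1}n_l<r.$$

Fix $l$ and consider the colors whose wall of level $l$ misses $B$. For each of them, $\eta_{l,i}$ is identically $0$ or identically $1$ on $B$. Only the first with value $1$ can have $\omega_{l,i}>0$ somewhere on $B$. Even for that color, $U_{l,i}$ misses $B$ unless $n_l+n_{l-1}\ge1$.

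Hence at most $2n_l+n_{l-1}$ of the sets $U_{l,i}$ meet $B$. Summing over $l^*\le l<j$ gives fewer than $3r$, a contradiction. □

We now bound the effect of flattening. In the next two results, $\beta$ is a piece of level $j$, and $j+H$ is assumed to be a level.

**THEOREM 5.3.** *If $\nu_j(t)<r$, then $\beta^{(j+H)}(t)=\beta^{(j)}(t)$. Moreover, almost everywhere,*

$$|(\beta^{(j+H)})'(t)|\le\frac{4q}{w_j}K^{2\nu_j(t)/r}. \tag{5.3}$$

*Proof.* Let $i$ be the color of $\beta$. All the functions involved are piecewise polynomial. When discussing derivatives, we omit the nodes and the finitely many breakpoints. Put $D_l(t)=|(\beta^{(l)})'(t)|$ for $l\ge j$, and $D_{j-1}=0$. We claim that

$$D_l(t)>D_{l-1}(t)\quad\Longrightarrow\quad t\in U_{l,i}. \tag{5.4}$$

For $l=j$, a nonzero derivative requires that $\beta^{(j)}(t)>0$ and that $t$ lie in a wall of level $j$ or $j-1$. For $l>j$, outside $W_{l,i}$ the operation (5.1) either preserves the derivative or makes it zero. This proves (5.4).

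If the increase in (5.4) occurs with $l>j$, then $t$ lies in an active cell $Q$ of level $l$ and color $i$. By (5.1),

$$D_l(t)\le(1+2s_l/w_l)\sup_{B(z_Q,s_l)}D_{l-1}.$$

Since $1+2s_l/w_l<K$, some $t'\in B(z_Q,s_l)$ satisfies $D_l(t)\le KD_{l-1}(t')$.

Start from a point $t_0=t$ with $D_{j+H}(t)>0$. Let $l_0\le j+H$ be the last level at which the derivative at $t_0$ increased. If $l_0>j$, pass to a point $t_1=t'$ as above, and let $l_1<l_0$ be the last earlier level at which the derivative at $t_1$ increased. Continuing, we obtain levels $l_0>\dots>l_a=j$ and points $t_b\in U_{l_b,i}$ with

$$d(t_b,t_{b+1})\le2s_{l_b},\qquad D_{j+H}(t)\le K^a\cdot4q/w_j .$$

For $b<a$, the cell $Q$ used at level $l_b$ is active, although $U_{l_{b+1},i}$ meets $B(z_Q,s_{l_b})$. By Step 1, at least $r$ walls with levels in $[l_{b+1}-1,\,l_b-1]$ come within $4s_{l_b}$ of $t_b$. They come within $5s_{l_b}\le w_{l_b-1}$ of $t$, so $\nu_j(t)$ counts them. Each level belongs to at most two of these intervals. Thus $ar\le2\nu_j(t)$, which proves (5.3).

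Finally, suppose that a level $l\in(j,j+H]$ changes the value at $t$. Then $t$ lies in an active cell $Q$ of level $l$ and color $i$, and $\beta^{(l-1)}$ is not constant on $B(z_Q,s_l)$. By (5.4), this ball meets some $U_{l',i}$ with $j\le l'<l$. Step 1 again supplies $r$ walls counted by $\nu_j(t)$. □

The total number of levels depends on $\Theta$. The next result keeps this dependence out of the estimates.

**PROPOSITION 5.4.** *At every node $v$, $\hat\beta(v)=\beta^{(j+H)}(v)$.*

*Proof.* By induction and the choice of the cutoffs, $\beta^{(l)}$ is constant on $B(v,w_l/(4N))$ for every $l\ge j$.

Divide the levels $j+1,\dots,j+H$ into $\lambda$ consecutive blocks of length $\lambda$. By Theorem 4.1(iv), some block $l+1,\dots,l+\lambda$ contributes nothing to $\nu_j(v)$. All cutoffs of that block are constant on $B(v,w_{l+\lambda})$. So is $\beta^{(l)}$, because $w_{l+\lambda}\le w_l/(4N)$. Hence $\beta^{(l+\lambda)}$ is constant on this ball, and (5.2) applies. □

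## 6. Condition number of the preconditioned matrix.

Put $\rho_j=s_{j-2}$ and $\Psi_p=\sqrt{u_p}\,\psi_p/3$. Let $j_p$ be the largest integer with $\rho_{j_p}\ge\max\Psi_p$. We take as levels all integers from $\min_pj_p-1$ to $\max_pj_p+\lambda+H$.

**THEOREM 6.1.** *On the nodes, each $\psi_p$ has a representation*

$$\psi_p=\sum_\beta\gamma_{p\beta}\hat\beta+\xi_p,$$

*where*

$$\sum_\beta\gamma_{p\beta}^2E(\hat\beta)\le108k\lambda K^{10},\qquad E(\xi_p)\le144k(\lambda+1)^2K^{-2}.$$

*The remainder $\xi_p$ and all pieces with $\gamma_{p\beta}\ne0$ vanish at the nodes outside the support of $\psi_p$. At most $\lambda q^2$ of these pieces are nonzero at any node.*

*Proof.* Extend $\Psi=\Psi_p$ to $X$ so that it is constant on the outer thirds of each arc and linear on the middle third. It is $1$-Lipschitz and vanishes outside $S_p$. By Proposition 3.2(iii), it is constant within distance $g=N^{-3}\max\Psi$ of every node.

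Define

$$\Phi_j=(\Psi-\rho_j)_+,\qquad f_j=\Phi_j+\sum_Q\omega_Q\,(\Phi_j(z_Q)-\Phi_j),$$

where the sum is over all active cells of level $j$. Then $f_j$ is $K^2$-Lipschitz, $|f_j-\Psi|\le\rho_j+s_j$, and $f_{j_p}=0$.

For $J=j_p+\lambda$ we have $\rho_J\le g/K$, so $f_J=\Phi_J$ at the nodes. Consequently, at the nodes,

$$\Psi=\min(\Psi,\rho_J)+\sum_{j=j_p+1}^J(f_j-f_{j-1}). \tag{6.1}$$

Every nonzero increment of $\Psi$ has magnitude at least $g$. The first term of (6.1) therefore has increments at most $\ell_e/K$, and energy at most $K^{-2}\mu(S_p)$.

Fix $j$ in the sum. To a piece $\beta^{(j)}=\omega_Q\omega_{Q'}$ of level $j$ assign the coefficient

$$\gamma_\beta=\Phi_j(z_Q)-\Phi_{j-1}(z_{Q'}).$$

Since $Q$ meets $Q'$, we have $|\gamma_\beta|\le\rho_{j-1}+s_{j-1}+s_j\le2K^3s_j$. Put

$$F_j=f_j-f_{j-1}-\sum_{\beta\text{ of level }j}\gamma_\beta\beta^{(j+H)}.$$

By Proposition 5.4, the pieces in this sum have their final values at the nodes.

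*Supports.* Let $T=\{\Psi>\rho_j/2\}$. Both $f_j$ and $f_{j-1}$ vanish outside $T$. If $\gamma_\beta\ne0$, then $\Psi(z_Q)>\rho_j$ or $\Psi(z_{Q'})>\rho_{j-1}$. In either case $Q\subseteq T$, so the piece also vanishes outside $T$. Since $T^{+\rho_j/4}\subseteq S_p$, Theorem 4.1(iii) gives

$$\int_TK^{\nu_j/2}\,d\mu\le3\mu(S_p). \tag{6.2}$$

*Coefficients.* By Proposition 5.1, at most $q^2$ pieces of level $j$ are nonzero at a point. Using (5.3), $s_j/w_j=K/20$ and $r=32$, we obtain almost everywhere

$$\sum_\beta\gamma_\beta^2\,|(\beta^{(j+H)})'|^2\le K^{10+\nu_j/8},\qquad |F_j'|^2\le K^{10+\nu_j/8}. \tag{6.3}$$

The first inequality, with (3.3) and (6.2), yields

$$\sum_{\beta\text{ of level }j}\gamma_\beta^2E(\hat\beta)\le3K^{10}\mu(S_p). \tag{6.4}$$

*Remainder on long arcs.* We have $|F_j|\le K^4s_j/2$ everywhere. If $\ell_e\ge K^5s_j$, then $|\Delta_eF_j|\le\ell_e/K$. These arcs contribute at most $K^{-2}\mu(S_p)$ to $E(F_j)$.

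*Remainder on short arcs.* All other arcs lie in $X_j\subseteq X_{j-1}$. At a point of such an arc with $\nu_j<r$, Theorem 5.2 shows that the $\omega_Q$ sum to $1$ at both levels $j$ and $j-1$. At that point,

$$f_j-f_{j-1}=\sum_{Q,Q'}\omega_Q\omega_{Q'}\big(\Phi_j(z_Q)-\Phi_{j-1}(z_{Q'})\big),$$

and Theorem 5.3 gives $F_j=0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus only points with $\nu_j\ge32$ contribute, and there

$$K^{10+\nu_j/8}\le K^{-2}K^{\nu_j/2}.$$

By (3.3), (6.2) and (6.3), the short arcs contribute at most $3K^{-2}\mu(S_p)$. Altogether,

$$E(F_j)\le4K^{-2}\mu(S_p).$$

Substituting in (6.1) leaves a remainder with $\lambda+1$ terms. Its energy is at most $4(\lambda+1)^2K^{-2}\mu(S_p)$. Sum (6.4) over the $\lambda$ levels, multiply the representation by $3/\sqrt{u_p}$, and use $\mu(S_p)\le4ku_p$. □

*Proof of Theorem 1.1.* Let $\mathcal B$ consist of the final pieces, restricted to the nodes, that are nonzero and have $\gamma_{p\beta}\ne0$ for some $p$. They vanish at the root. By Proposition 5.1, they split into $q^2=2^{14}$ nested families. By Theorem 6.1 and Proposition 3.2(ii), each node lies in at most $h=k\lambda q^2$ supports, and each member of $\mathcal B$ is used by at most $k$ indices $p$.

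Given $x$, write $x=\sum_pa_p\psi_p$ with $\sum_pa_p^2\le E(x)$. Then

$$x=\sum_\beta\gamma_\beta\hat\beta+x',\qquad \gamma_\beta=\sum_pa_p\gamma_{p\beta},\qquad x'=\sum_pa_p\xi_p .$$

The overlap bounds and the Cauchy–Schwarz inequality give

$$\sum_\beta\gamma_\beta^2E(\hat\beta)\le108k^2\lambda K^{10}E(x),$$

$$E(x')\le288k^2(\lambda+1)^2K^{-2}E(x)\le\tfrac14E(x).$$

Apply the same decomposition to $x'$, and continue. The resulting series converges geometrically. It gives the representation required in Proposition 2.2, with $\Gamma=432k^2\lambda K^{10}$. Therefore

$$\kappa(M^{-1}L)\le2h\Gamma=O(\lambda^{11}K^{10})=O(\log^{154}m).$$

It remains to count operations. The random choices occur in Proposition 3.2. Each succeeds with at least inverse polynomial probability and can be checked in polynomially many operations. The vector $u$ solves one linear system, and its entries lie between $1$ and twice the number of indices $p$. Also, $\theta_{\min}/m\le\delta_c\le n\theta_{\max}$. Hence there are $O(\lambda^2+\log(n\theta_{\max}/\theta_{\min}))$ levels.

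At each level, the cells, shells and sets $U_{j,i}$ are unions of polynomially many intervals. The measures used to choose the radii have piecewise constant densities or are supported on the nodes. To carry out (5.1), it suffices to store the pieces at the nodes and at the centers of all cells. Proposition 2.2 then gives the trees explicitly. □

**COROLLARY 6.2.** *Once the trees have been constructed, PCG in exact arithmetic reduces the energy-norm error in (1.1) by a factor $\epsilon\in(0,1)$ in $(\log m)^{O(1)}\log(2/\epsilon)$ iterations, each taking $O(n)$ operations. The bound is independent of $\Theta$ and needs no nondegeneracy assumption.*

*Proof.* PCG needs $O(\sqrt\kappa\log(2/\epsilon))$ iterations [2]. Each uses one product with $L$ and $q_0$ tree solves. □

**COROLLARY 6.3.** *The effective resistance metric of every connected weighted network embeds, with distortion $O(\log^cm)$, in the $\ell_1$-product of $q_0$ trees.*

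*Proof.* Evaluate $L^{-1}$ and $\sum_iY_i$ on a unit supply and demand at two nodes, as in Proposition 2.1. □

## 7. Concluding remarks.

The three preconditioners compared in [7] can have linear condition number already on a cycle. This limitation is not inherent in tree solves. A fixed number of them, added together, gives a polylogarithmic condition number on every network and for every scaling that an interior point method can produce.

We report no computational experiments, since the constants in the proof rule out direct use. Three questions remain: the least number of trees that gives a polylogarithmic bound, the best exponent, and whether the trees can be constructed in nearly linear time.
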